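# Robust Spark and Exact Comparison of Sparse Regression with the Sequence Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Sparse estimation is understood sharply for orthogonal designs. For general correlated designs with more covariates than observations, it is mostly understood up to unspecified constants. We prove that the robust spark condition, a lower bound on sparse singular values, suffices to carry the orthogonal theory of model selection over without loss. Every sparse estimator in the corresponding Gaussian sequence model has a counterpart in the regression with exactly the same law on the event that all true covariates are selected. This holds in finite samples and at all sparse coefficient vectors simultaneously, and the condition is also necessary. Consequences include the exact minimax probability of support recovery at the least favourable design. Under an additional upper bound on sparse singular values, we transfer the entire risk function of any estimator, under estimation and prediction losses at once. The cost is explicit and vanishes with the restricted isometry constant. Examples show the limits of both results.

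## 1. Introduction

The Gaussian sequence model, which is regression with an orthogonal design, is the benchmark for sparse inference. In that model the law of hard thresholding is explicit. The minimax risk is known with its constant (Donoho et al., 1992), as are the boundaries for variable selection (Butucea et al., 2018), and shrinkage rules adapt to the unknown signal (Jiang and Zhang, 2009). A central aim of high-dimensional regression theory is to learn how much of this survives correlation among the covariates.

Zheng, Fan and Lv (2014) took up this question for hard thresholding. They introduced the robust spark of a design and, under a condition on it alone, proved selection consistency for the global minimizer of the hard-thresholding criterion. With $s$ true covariates among $p$ and sample size $n$, they need signals of order $\{s(\log p)/n\}^{1/2}$. They also asked whether the logarithmic factor in oracle inequalities is optimal, and whether shrinkage effects persist under both estimation and prediction losses. Other analyses of best subset selection reach the right order of signal strength, up to constants (Wainwright, 2009; Guo, Zhu and Fan, 2020; Gao and Aragam, 2025).

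Sharp constants have required more structure. They are available for independent Gaussian covariates (Su and Candès, 2016; Ndaoud and Tsybakov, 2020), for sparse Gram matrices (Ji and Jin, 2012; Jin, Zhang and Zhang, 2014), and for a vanishing restricted isometry constant (Ndaoud, 2020). Each of these results concerns particular procedures and criteria.

The classical way to transfer all results at once is to compare the experiments. Hansen and Torgersen (1974) showed that, for known error variance, one linear model is more informative than another exactly when the difference of their Gram matrices is positive semidefinite. This cannot hold against an orthogonal design when $p>n$. Restricting the parameter to sparse vectors does not repair it (Section 5.1).

This paper makes two contributions.

First, we show that an exact comparison does hold for model selection. One design is at least as good as another for selecting models of size at most $k$ if and only if the difference of the Gram matrices is nonnegative on $2k$-sparse vectors. In that case the law of any $k$-sparse estimator can be reproduced on the event that it retains all true covariates. Against an orthogonal design, this criterion is precisely the robust spark condition. No incoherence, upper eigenvalue bound, signal strength condition or asymptotics is involved.

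Second, we transfer whole risk functions, pointwise in the coefficient vector, under estimation, prediction and Hamming losses. For every fixed design with a small restricted isometry constant, regression and the sequence model have the same attainable quadratic risk functions, up to factors close to one in the risk and in the noise level.

Section 2 sets up the comparison and states the inequality behind it. Section 3 contains the main results, and Section 4 describes the procedures. Section 5 gives three examples. The proofs are in the appendices.

## 2. Sparse regression as a Gaussian experiment

Consider the linear model
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}
$$
where $X$ is a deterministic $n\times p$ matrix and $\sigma$ is known. We compare it with the sequence model at noise level $\tau$,
$$
z=\beta+\tau\xi,\qquad \xi\sim N(0,I_p).\tag{2}
$$

For a positive semidefinite $p\times p$ matrix $G$, let $\mathcal E(G)$ be the experiment of observing $u\sim N(G\beta,G)$. Write $P^G_\beta$ and $E^G_\beta$ for its law and expectation. The density of $P^G_\beta$ with respect to $P^G_0$ is
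$$
L^G_\beta(u)=\exp\{\beta^\top u-G[\beta]/2\},
$$
where $A[\delta]=\delta^\top A\delta$ for a symmetric matrix $A$. By sufficiency, model (1) is $\mathcal E(X^\top X/\sigma^2)$ and model (2) is $\mathcal E(\tau^{-2}I_p)$.

Fix $1\le k\le p$. Let $\mathbb S_k=\{\beta:\|\beta\|_0\le k\}$, and let $\mathcal T_k$ be the family of subsets of $\{1,\dots,p\}$ of size at most $k$. A *selector* is a procedure that returns a subset of $\{1,\dots,p\}$. All procedures may be randomized.

**Definition 1.** For symmetric matrices $G$ and $H$, write $G\succeq_m H$ if $G[\delta]\ge H[\delta]$ whenever $\|\delta\|_0\le m$.

This order allows $G$ to have much smaller rank than $H$. It nevertheless orders the Bayes values of a large class of decision problems.

**Lemma 1.** *Let $G$ and $H$ be positive semidefinite with $G\succeq_{2k}H$, and let $\beta_1,\dots,\beta_N\in\mathbb R^p$. For $T\in\mathcal T_k$, let $\alpha_{T,i}$ be real numbers that vanish unless $\operatorname{supp}(\beta_i)\subset T$. Then*
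$$
E_0^G\max_{T\in\mathcal T_k}\sum_i\alpha_{T,i}L^G_{\beta_i}\ \ge\ E_0^H\max_{T\in\mathcal T_k}\sum_i\alpha_{T,i}L^H_{\beta_i}.
$$

As $H$ is moved towards $G$, the expected maximum changes only through ties between two models. The score of a model may mix arbitrarily many likelihoods, but its gradient in $u$ is supported on that model. So $G-H$ is only ever evaluated on $2k$-sparse vectors. The weights may have either sign, and this will give equality of laws.

## 3. Exact comparison and transfer of risks

### 3.1. Technical conditions

The robust spark $\operatorname{rspark}_c(X)$ of Zheng, Fan and Lv (2014) is the least size of a set of columns of $n^{-1/2}X$ whose smallest singular value is below $c>0$. It is infinite if there is no such set.

**Condition 1.** $2k<\operatorname{rspark}_c(X)$; equivalently, $n^{-1}X^\top X\succeq_{2k}c^2I_p$.

**Condition 2.** $\bar c^{\,2}I_p\succeq_{2k}n^{-1}X^\top X$ for some $\bar c>c$.

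Condition 1 is their identifiability condition for models of size $k$. Condition 2 is used only in Theorem 2 and Corollary 3. Both $c$ and $\bar c$ may depend on $n$, $p$ and $k$.

### 3.2. Exact comparison for model selection

**Theorem 1.** *For positive semidefinite $G$ and $H$, the following are equivalent.*

(a) (Sparse order). *$G\succeq_{2k}H$.*

(b) (Transfer of laws). *For every $\mathbb S_k$-valued estimator $\tilde\beta$ in $\mathcal E(H)$, there is an $\mathbb S_k$-valued estimator $\hat\beta$ in $\mathcal E(G)$ such that*
$$
P^G_\beta\{\hat\beta\in B,\ \operatorname{supp}(\hat\beta)\supset\operatorname{supp}(\beta)\}
=P^H_\beta\{\tilde\beta\in B,\ \operatorname{supp}(\tilde\beta)\supset\operatorname{supp}(\beta)\}
$$
*for all $\beta\in\mathbb S_k$ and all Borel sets $B$.*

(c) (Model selection). *For every selector $\tilde S$ in $\mathcal E(H)$, there is a selector $\hat S$ in $\mathcal E(G)$ such that*
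$$
P^G_\beta\{\hat S=\operatorname{supp}(\beta)\}\ge P^H_\beta\{\tilde S=\operatorname{supp}(\beta)\}\qquad\text{for all }\beta\in\mathbb S_k .
$$

*In particular, (b) and (c) hold from model (2) with $\tau=\sigma/(c\sqrt n)$ to model (1) if and only if Condition 1 holds.*

The theorem gives the robust spark an exact statistical meaning. Its bound $c$ is the scale of an orthogonal design that $X$ matches or beats for model selection. Statement (a) says only that every test between two given sparse vectors is at least as easy under $G$. Statement (c) concerns all models at once, each with unknown coefficients. Nothing is lost in passing from one to the other.

Two familiar rules illustrate the transfer. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Assume Condition 1 and $p\ge2$, and put $\tau=\sigma/(c\sqrt n)$. For $\beta\in\mathbb S_k\setminus\{0\}$, write $S=\operatorname{supp}(\beta)$, $s=|S|$ and $b=\min_{j\in S}|\beta_j|$. Model (1) admits procedures with the following properties for all such $\beta$ and all $x>0$.*

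(a) (Hard thresholding). *For each $\lambda>0$ there is an estimator $\hat\beta$ such that, whenever $S\subset T\in\mathcal T_k$,*
$$
P_\beta\{\operatorname{supp}(\hat\beta)=T\}=\{2\Phi(\lambda/\tau)-1\}^{p-|T|}\prod_{j\in T}P(|\beta_j+\tau\xi_j|>\lambda).
$$
*Given this event, the $\hat\beta_j$ for $j\in T$ are independent $N(\beta_j,\tau^2)$ variables conditioned to exceed $\lambda$ in magnitude. Suppose that $\lambda=\tau\sqrt{2\log p}$ and*
$$
b\ge\frac{\sigma}{c\sqrt n}\Big(\sqrt{2\log p}+\sqrt{2\log s}+x\Big).\tag{3}
$$
*Then $\operatorname{supp}(\hat\beta)=S$ and $\|\hat\beta-\beta\|_\infty\le\tau(\sqrt{2\log s}+x)$ with probability at least $1-(\pi\log p)^{-1/2}-e^{-x^2/2}$.*

(b) (Sure screening). *There is a selector of size at most $k$ that contains $S$ with probability at least $1-2e^{-x^2/8}$ whenever*
$$
b\ge\tau\Big(\sqrt{2\log\{p/(k-s+1)\}}+\sqrt{2\log s}+x\Big).
$$

Part (b) gives the sure screening property of Fan and Lv (2008) with no assumption on marginal correlations.

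Theorem 1 also yields lower bounds. For $1\le s<p$, let $\Theta^+(s,b)$ be the set of vectors with exactly $s$ nonzero entries, each at least $b>0$. Define
$$
V(X)=\sup_{\hat S}\inf_{\beta\in\Theta^+(s,b)}P_\beta\{\hat S=\operatorname{supp}(\beta)\},\qquad
\psi(\theta)=P\Big(\theta+\min_{j\le s}\xi_j>\max_{j>s}\xi_j\Big).
$$

**Corollary 2.** *If Condition 1 holds with $k=s$, then $V(X)\ge\psi(c\sqrt n\,b/\sigma)$. If $c_1^2I_p+\gamma\mathbf 1\mathbf 1^\top\succeq_{2s}n^{-1}X^\top X$ for some $c_1>0$ and $\gamma\ge0$, then $V(X)\le\psi(c_1\sqrt n\,b/\sigma)$.*

The two bounds coincide when $n^{-1}X^\top X=c^2I_p+(1-c^2)\mathbf 1\mathbf 1^\top$. Thus, for $n\ge p$ and $c\le1$, the equicorrelated design is exactly least favourable among designs satisfying Condition 1. Gao and Aragam (2025) used equicorrelation for a lower bound that is tight up to constants.

The bound remains asymptotically exact when $p\gg n$. Let the first row of $X$ have all entries $\sqrt{n(1-c^2)}$, and let the other entries be independent symmetric signs times $c\sqrt{n/(n-1)}$. If $s\log(ep/s)=o(n)$, the restricted isometry property of sign matrices (Baraniuk et al., 2008) gives both hypotheses with constants $c\{1+o(1)\}$, with probability tending to one. For $s\le p/2$ and $p\to\infty$, the growth of Gaussian maxima gives $\psi(\theta)\to0$ whenever $\theta\le(1-\epsilon)(\sqrt{2\log p}+\sqrt{2\log s})$. Hence the leading constant in (3) cannot be improved under Condition 1.

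Theorem 1 is a sparse counterpart of the theorem of Hansen and Torgersen (1974), and its proof adapts established tools. Lemma 1 is a Gaussian comparison in the tradition of Slepian (1962). We prove it with the interpolation formula of Kahane (1985) and the smooth maximum of Chatterjee (2005). Aishwarya and Li (2024) proved a related result: contracting a set of Gaussian means cannot increase mutual information. The passage from Bayes values to procedures follows Blackwell (1953) and Le Cam (1964), and resembles the feasibility argument of Border (1991). What is new, to our knowledge, is the comparison for composite models with signed weights, and the exact transfer of laws that follows from it.

### 3.3. Transfer of risk functions

Theorem 1 does not describe the estimator when true covariates are missed. Risks account for those outcomes too. Write
$$
\ell_{\rm est}(\hat\beta,\beta)=\|\hat\beta-\beta\|_2^2,\qquad
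\ell_{\rm pred}(\hat\beta,\beta)=(nc^2)^{-1}\|X(\hat\beta-\beta)\|_2^2 .
$$

**Theorem 2.** *Assume Conditions 1 and 2, and consider model (2) with $\tau^2=\sigma^2/(nh)$.*

(a) (From sequence model to regression). *Let $c^2/2\le h<c^2$. For every estimator $\tilde\beta$ in (2), there is an estimator $\hat\beta$ in (1) such that*
$$
E_\beta\max\{\ell_{\rm est}(\hat\beta,\beta),\ell_{\rm pred}(\hat\beta,\beta)\}
\le\frac{\bar c^{\,2}-h}{c^2-h}\,E_\beta\|\tilde\beta-\beta\|_2^2\qquad\text{for all }\beta\in\mathbb S_k .
$$

(b) (From regression to sequence model). *Let $\bar c^{\,2}<h\le2\bar c^{\,2}$, and let $\ell$ be either loss. For every estimator $\hat\beta$ in (1), there is an estimator $\tilde\beta$ in (2) such that*
$$
E_\beta\|\tilde\beta-\beta\|_2^2\le\frac{h-c^2}{h-\bar c^{\,2}}\,E_\beta\,\ell(\hat\beta,\beta)\qquad\text{for all }\beta\in\mathbb S_k .
$$

The estimators here need not be sparse, and there is no signal strength condition or additive remainder. Suppose that $c^2=1-\delta$ and $\bar c^{\,2}=1+\delta$ with $0<\delta\le1/4$. With $h=1\mp\sqrt\delta$, both factors equal $(1+\sqrt\delta)/(1-\sqrt\delta)$.

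Because the bounds are pointwise in $\beta$, they preserve adaptivity. One may take $\tilde\beta$ to be hard thresholding followed by a data-driven ridge step, a James–Stein rule, or the empirical Bayes rule of Jiang and Zhang (2009). In each case a single regression estimator inherits the risk function under both losses. Up to the stated factors, the two questions of Zheng, Fan and Lv (2014), on logarithmic factors and on shrinkage, thus reduce to the sequence model. Shrinkage gains of relative size smaller than $\sqrt\delta$ are not resolved by this theorem.

For scale-invariant parameter sets, the change of noise level can be absorbed.

**Corollary 3.** *Assume Conditions 1 and 2, and put $d=(\bar c^{\,2}-c^2)^{1/2}$. Let $\Theta\subset\mathbb S_k$ be closed under multiplication by positive scalars, and let $R(\Theta)$ be its minimax quadratic risk in (2) with $\tau=1$. Then, for either loss $\ell$,*
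$$
\frac{\sigma^2R(\Theta)}{n(\bar c+d)^2}\le\inf_{\hat\beta}\sup_{\beta\in\Theta}E_\beta\,\ell(\hat\beta,\beta)\le\frac{\sigma^2R(\Theta)}{n(\bar c-d)^2}.
$$

As $\bar c/c\to1$, this transfers the sharp minimax constant of every such class, including sparse, nonnegative, group-sparse and tree-sparse vectors.

The number of selection errors can be transferred under Condition 1 alone. A *sign estimator* takes values in $\{-1,0,1\}^p$, and $d_H$ denotes Hamming distance. Let $\Theta(k,b)$ be the set of $\beta\in\mathbb S_k$ whose nonzero entries have magnitude at least $b>0$.

**Theorem 3.** *Assume Condition 1, and let $0<h<c^2$ and $0<x\le p$. For every sign estimator $\tilde g$ in (2) with $\tau^2=\sigma^2/(nh)$, there is a sign estimator $\hat g$ in (1) such that, for all $\beta\in\Theta(k,b)$,*
$$
E_\beta\,d_H(\hat g,\operatorname{sgn}\beta)\le\frac{4\sigma^2}{(c^2-h)nb^2}\Big\{x+\log(2p/x)\,E_\beta\,d_H(\tilde g,\operatorname{sgn}\beta)\Big\}.
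$$

For example, let $k\le p^{1-\vartheta}$ and $c^2nb^2/\sigma^2=2r\log p$, with fixed $0<\vartheta<1$ and $r>\vartheta$. Put
$$
h=c^2(1-1/\log p),\qquad r'=rh/c^2,\qquad q=(\vartheta+r')^2/(4r').
$$
For large $p$, thresholding $z$ at $\tau\sqrt{2q\log p}$ makes at most $2p^{1-q}$ sign errors in expectation. With $x=p^{1-q}$, Theorem 3 gives Hamming risk
$$
O\big(p^{1-(\vartheta+r)^2/(4r)}\log p\big)
$$
in the regression. This is the optimal exponent for the orthogonal design (Ji and Jin, 2012; Butucea et al., 2018). It is therefore attainable for every design satisfying Condition 1, with no sparsity of the Gram matrix.

## 4. Implementation

For a given prior on $\mathbb S_k$, the procedures are explicit. By Theorem 1(c), the model of highest posterior probability in (1) is correct at least as often, on average, as any selector in the comparison model. The posterior mean satisfies the averaged bound of Theorem 2(a) under each loss. The coordinatewise posterior mode of the signs satisfies the averaged bound of Theorem 3.

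The procedures that meet the bounds at all $\beta$ simultaneously come from a compactness argument. They depend on $X$, $\sigma$, $k$ and the constants in the statements. We do not claim that they can be computed in polynomial time, unlike the algorithm of Ndaoud (2020) in its more restricted setting. Gaussian errors and known variance are used essentially.

## 5. Examples

### 5.1. The full experiment cannot be transferred

Suppose that a Markov kernel turns $u\sim P^G_\beta$ into $\tilde u\sim P^H_\beta$ for every $\beta\in\mathbb S_1$. Then $E_0\{L^G_\beta(u)\mid\tilde u\}=L^H_\beta(\tilde u)$ for these $\beta$. Take $\beta=te_j$, with $e_j$ the $j$th unit vector, and differentiate in $L_2$ at $t=0$. This gives $E_0(u\mid\tilde u)=\tilde u$.

It follows that $G-H=\operatorname{cov}_0(u)-\operatorname{cov}_0(\tilde u)$ is positive semidefinite. So for $p>n$, no sequence model can be simulated from (1), even on $\mathbb S_1$. One real coordinate of $\tilde\beta$ can measurably encode all of $\tilde u$. Hence the event in Theorem 1(b) cannot be dropped.

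### 5.2. Thresholded regression does not attain the bound

Let $n\ge p$, $\sigma^2=n$ and $0<\rho<1$. Take orthogonal vectors $w_1,\dots,w_p$ of norm $\sqrt n$, and define the columns of $X$ by
$$
x_1=w_1,\qquad x_j=\rho w_1+\sqrt{1-\rho^2}\,w_j\quad(j\ge2).\tag{4}
$$
Condition 1 holds with $k=1$ and $c^2=1-\rho$. Corollary 1 therefore gives consistent selection once $cb\ge(1+\epsilon)\sqrt{2\log p}$.

For any tuning parameter, the minimizer over $\mathbb S_1$ of the hard-thresholding or $L_0$ criterion selects either nothing or an index maximizing $|u_j|$. At $\beta=be_1$, we have $u_1=b+\xi_1$ and $u_j=\rho u_1+\sqrt{1-\rho^2}\,\xi_j$. The index $1$ is thus missed whenever
$$
c|u_1|<\sqrt{1+\rho}\,\max_{j\ge2}\{\operatorname{sgn}(u_1)\xi_j\}.
$$
This has probability tending to one if $cb\le(1-\epsilon)\sqrt{2(1+\rho)\log p}$. So the estimator of Corollary 1 succeeds at signal levels where thresholded regression fails.

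### 5.3. A factor is needed for quadratic risk

Design (4) satisfies Conditions 1 and 2 with $k=2$ and constants free of $p$. Let $\beta=\pm b(e_J-\rho e_1)$, with a uniform sign and $J$ uniform on $\{2,\dots,p\}$. The statistics $w_j^\top y/n$ are independent standard normal, except that the $J$th is shifted by $\pm b\sqrt{1-\rho^2}$.

Fix $b$ and let $p\to\infty$. For each sign, the average likelihood ratio over $J$ tends to one by the law of large numbers, and the largest likelihood ratio is $o_P(p)$. So the posterior of the sign becomes uniform and the largest posterior atom vanishes. The posterior mean, which is bounded, tends to zero in probability. The Bayes $L_2$-risk therefore tends to $(1+\rho^2)b^2$.

In model (2), the estimator $(z_1,0,\dots,0)^\top$ has risk $b^2+\tau^2$ at these vectors. Letting $b$ grow shows that no factor below $1+\rho^2$ is possible in Theorem 2(a), at any fixed noise level.

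## Appendix A. Proofs of main results

We use an interpolation identity (Lemma 2) and a separation lemma (Lemma 3). Both are stated and proved in Appendix B.

### A.1. Proof of Theorem 1

Parts 1 and 2 prove that (a) implies (b), and Part 3 closes the cycle.

**Part 1: Selection probabilities.** Let $\tilde q_T(\tilde u)$ be the conditional probability that $\operatorname{supp}(\tilde\beta)=T$, given the observation $\tilde u$ of $\mathcal E(H)$. Let $\mathcal D$ be the set of families $q=(q_T)_{T\in\mathcal T_k}$ of nonnegative functions of $u$ that sum to one. It is a closed, bounded, convex subset of $L_2(P_0^G)^{\mathcal T_k}$.

For $T\in\mathcal T_k$ and $\operatorname{supp}(\beta)\subset T$, define
$$
f_{T,\beta}(q)=E_0^H(\tilde q_TL^H_\beta)-E_0^G(q_TL^G_\beta).
$$
These functions are affine and continuous, since $L^G_\beta\in L_2(P_0^G)$.

A finite convex combination of the functions $\pm f_{T,\beta}$ has the form
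$$
E_0^H\sum_T\tilde q_TW_T^H-E_0^G\sum_Tq_TW^G_T,\qquad W_T^G=\sum_i\alpha_{T,i}L^G_{\beta_i},
$$
with coefficients as in Lemma 1 and $W_T^H$ defined likewise. Let $q$ select a maximizer of $W^G_T$. The combination is then at most $E_0^H\max_TW_T^H-E_0^G\max_TW_T^G$, which is nonpositive by Lemma 1.

Lemma 3 now gives one $q\in\mathcal D$ at which every $f_{T,\beta}$ vanishes. That is,
$$
E_0^G(q_TL_\beta^G)=P^H_\beta\{\operatorname{supp}(\tilde\beta)=T\}\qquad\text{whenever }\operatorname{supp}(\beta)\subset T.\tag{5}
$$

**Part 2: Values of the estimator.** Fix $T\in\mathcal T_k$. By (a), the principal submatrix $(G-H)_{TT}$ is positive semidefinite. Let $(\tilde u,\tilde\beta)$ have their joint law under $P_0^H$, and let $v\sim N\{0,(G-H)_{TT}\}$ be independent of them. Then $\tilde u_T+v$ has the law of $u_T$ under $P_0^G$.

Using a regular conditional distribution, put
$$
N_T(B\mid x)=P\{\tilde\beta\in B,\ \operatorname{supp}(\tilde\beta)=T\mid\tilde u_T+v=x\},\qquad r_T(x)=N_T(\mathbb R^p\mid x).
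$$
For $T=\emptyset$ there is no conditioning.

If $\operatorname{supp}(\beta)\subset T$, then $L^G_\beta$ depends only on $u_T$. Integrating out $v$ gives
$$
\begin{aligned}
E_0^G\{N_T(B\mid u_T)L^G_\beta\}
&=E\Big[1\{\tilde\beta\in B,\ \operatorname{supp}(\tilde\beta)=T\}\,e^{\beta_T^\top(\tilde u_T+v)-G[\beta]/2}\Big]\\
&=P^H_\beta\{\tilde\beta\in B,\ \operatorname{supp}(\tilde\beta)=T\}.
\end{aligned}\tag{6}
$$
Take $B=\mathbb R^p$ and compare with (5). We obtain $E_0^G[\{q_T-r_T(u_T)\}e^{\beta_T^\top u_T}]=0$ for all $\beta_T\in\mathbb R^T$. By uniqueness of Laplace transforms,
$$
E_0^G(q_T\mid u_T)=r_T(u_T)\quad\text{almost surely.}\tag{7}
$$
In particular, $q_T=0$ almost surely where $r_T(u_T)=0$.

Define $\hat\beta$ in two steps. Choose $T$ with probability $q_T(u)$, and then draw $\hat\beta$ from $N_T(\cdot\mid u_T)/r_T(u_T)$. The draw has support $T$. For $\operatorname{supp}(\beta)\subset T$, identity (7) gives
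$$
P^G_\beta\{\hat\beta\in B,\ \operatorname{supp}(\hat\beta)=T\}
=E_0^G\Big\{q_T\frac{N_T(B\mid u_T)}{r_T(u_T)}L^G_\beta\Big\}
=E_0^G\{N_T(B\mid u_T)L_\beta^G\}.
$$
Applying (6) and summing over $T\supset\operatorname{supp}(\beta)$ proves (b).

**Part 3: Remaining implications.** Given $\tilde S$, replace it by $\emptyset$ when $|\tilde S|>k$. This does not lower its success probability on $\mathbb S_k$. Applying (b) to its indicator vector gives (c).

Now assume (c), and let $0<\|\delta\|_0\le2k$. Write $\delta=\beta-\beta'$, where $\beta,\beta'\in\mathbb S_k$ have disjoint, and hence different, supports. By the Neyman–Pearson lemma, the largest sum of the success probabilities at $\beta$ and $\beta'$ in $\mathcal E(G)$ is $2\Phi(G[\delta]^{1/2}/2)$. The same formula holds for $H$. So (c) forces $G[\delta]\ge H[\delta]$, which is (a). ∎

### A.2. Proofs of Corollaries 1 and 2

For Corollary 1(a), apply Theorem 1(b) to $\tilde\beta_j=z_j1\{|z_j|>\lambda\}$, reset to the zero vector if it has more than $k$ nonzero entries. The stated law follows from independence of the $z_j$. The probability bound follows from
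$$
P\Big(\max_j|\xi_j|>\sqrt{2\log p}\Big)\le(\pi\log p)^{-1/2},\qquad
P\Big(\max_{j\in S}|\xi_j|\ge\sqrt{2\log s}+x\Big)\le e^{-x^2/2}.
$$

For part (b), transfer the indicator vector of the $k$ largest $|z_j|$. Put $t=\sqrt{2\log\{p/(k-s+1)\}}+x/2$. By Markov's inequality, more than $k-s$ null coordinates exceed $\tau t$ in magnitude with probability at most
$$
\frac{pe^{-t^2/2}}{k-s+1}\le e^{-x^2/8}.
$$
Some true coordinate fails to exceed $\tau t$ in magnitude with probability at most $s\exp\{-(\sqrt{2\log s}+x/2)^2/2\}\le e^{-x^2/8}$. Outside these two events, the selected set contains $S$.

For Corollary 2, selecting the $s$ largest $z_j$ succeeds with probability at least $\psi(b/\tau)$ on $\Theta^+(s,b)$. Theorem 1(c) gives the lower bound.

For the upper bound, apply Theorem 1(c) with $H=X^\top X/\sigma^2$ and $G=n(c_1^2I_p+\gamma\mathbf 1\mathbf 1^\top)/\sigma^2$. The experiment $\mathcal E(G)$ amounts to model (2) with $\tau=\sigma/(c_1\sqrt n)$, together with an independent $N(\sqrt{n\gamma}\,\mathbf 1^\top\beta/\sigma,1)$ variable. Take the uniform prior on vectors with $s$ entries equal to $b$ and the rest zero. Under this prior the extra variable is uninformative. The Bayes selector picks the $s$ largest $z_j$ and succeeds with probability $\psi(b/\tau)$. ∎

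### A.3. Proof of Theorem 2

We prove a general statement. Let $G$, $H$ and $A$ be positive semidefinite, with $G+H$ nonsingular. Put $\Delta=G-H$, and suppose that
$$
G\succeq_{2k}aH\ \text{ for some }1<a\le2,\qquad A\succeq_{2k}\Delta .
$$
We claim that every estimator $\tilde\beta$ in $\mathcal E(H)$ has a counterpart $\hat\beta$ in $\mathcal E(G)$ with
$$
E^G_\beta\max\{H[\hat\beta-\beta],\,a^{-1}G[\hat\beta-\beta]\}\le\frac{E^H_\beta A[\tilde\beta-\beta]}{a-1}\qquad\text{for all }\beta\in\mathbb S_k.\tag{8}
$$

**Part 1: Posterior covariances.** Fix a prior with positive masses $\pi_i$ at $\beta_1,\dots,\beta_N\in\mathbb S_k$, and write $E_\pi^G$ for the joint expectation. Let $m$ and $\Sigma$ be the posterior mean and covariance, and put $C(G)=E^G_\pi\Sigma$. We first show that
$$
\operatorname{tr}\{\Delta C(G)\}\le\operatorname{tr}\{\Delta C(H)\}.\tag{9}
$$
This expresses the known concavity of mutual information in $G$ (Payaró and Palomar, 2009). We include a short proof.

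In terms of the likelihood ratios $L_i$, put
$$
W=\sum_i\pi_iL_i,\qquad \omega_i=\pi_iL_i/W,\qquad m=\sum_i\omega_i\beta_i,\qquad F(L)=W\Delta[m].
$$
Then $\partial_i\partial_jF=2\pi_i\pi_j(\beta_i-m)^\top\Delta(\beta_j-m)/W$. Since $\sum_i\omega_i(\beta_i-m)\beta_i^\top=\Sigma$, Lemma 2 gives
$$
E^G_\pi\Delta[m]-E^H_\pi\Delta[m]=\int_0^1E_\pi^{H+t\Delta}\operatorname{tr}(\Delta\Sigma\Delta\Sigma)\,dt .
$$
The trace is the squared Frobenius norm of $\Sigma^{1/2}\Delta\Sigma^{1/2}$, so it is nonnegative. As $\operatorname{tr}\{\Delta C(G)\}=\sum_i\pi_i\Delta[\beta_i]-E^G_\pi\Delta[m]$, inequality (9) follows.

**Part 2: Bayes risks.** Let $\beta'$ and $\beta''$ be posterior draws, independent of each other and of $\beta$ given $u$. Their difference is $2k$-sparse. Hence any $D\succeq_{2k}0$ satisfies
$$
\operatorname{tr}(D\Sigma)=\tfrac12E(D[\beta'-\beta'']\mid u)\ge0.\tag{10}
$$

Take $D=G-aH$ and work in $\mathcal E(G)$. We have
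$$
D[m-\beta]+\operatorname{tr}(D\Sigma)=E(D[\beta'-\beta]\mid u,\beta).
$$
The right side is nonnegative and has expectation $2\operatorname{tr}\{DC(G)\}$. With (10), this gives
$$
E^G_\pi(D[m-\beta])_+\le2\operatorname{tr}\{DC(G)\}.
$$

The loss in (8) equals $H[\hat\beta-\beta]+a^{-1}(D[\hat\beta-\beta])_+$. Also $2/a\le1/(a-1)$ and $\Delta=D+(a-1)H$. So the average risk of $m$ is at most
$$
\operatorname{tr}\{HC(G)\}+\frac2a\operatorname{tr}\{DC(G)\}
\le\frac{\operatorname{tr}\{\Delta C(G)\}}{a-1}
\le\frac{\operatorname{tr}\{AC(H)\}}{a-1}
\le\frac{E^H_\pi A[\tilde\beta-\beta]}{a-1}.
$$
The second inequality uses (9), and then (10) for $A-\Delta$ in $\mathcal E(H)$. The third holds because the posterior mean is Bayes for the loss $A[\cdot]$.

**Part 3: One estimator for all $\beta$.** Let $I$ be the set of $\beta\in\mathbb S_k$ at which the right side of (8) is finite. If $I$ is empty there is nothing to prove, so fix $\beta_*\in I$. Let $\mathcal D=L_2(P^G_{\beta_*};\mathbb R^p)$. For $\beta\in I$, let $f_\beta(\hat\beta)$ be the left side of (8) minus its right side.

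Each $f_\beta$ is convex. It is lower semicontinuous by Fatou's lemma, because the laws $P^G_\beta$ are mutually absolutely continuous. The set $\{f_{\beta_*}\le1\}$ is bounded because $G+H$ is nonsingular. The posterior means in Part 2 are bounded, so they have finite risk everywhere. Lemma 3 therefore gives (8).

**Part 4: Specialization.** For part (a), apply (8) with
$$
G=X^\top X/\sigma^2,\qquad H=nhI_p/\sigma^2,\qquad a=c^2/h,\qquad A=n(\bar c^{\,2}-h)I_p/\sigma^2,
$$
and multiply by $\sigma^2/(nh)$.

For part (b), take $G=nhI_p/\sigma^2$, $H=X^\top X/\sigma^2$ and $a=h/\bar c^{\,2}$. Use $A=n(h-c^2)I_p/\sigma^2$ for $\ell_{\rm est}$, and $A=(h/c^2-1)X^\top X/\sigma^2$ for $\ell_{\rm pred}$. Keeping the second term of the maximum in (8) gives the bound. ∎

*Proof of Corollary 3.* By scaling, the minimax risk over $\Theta$ in (2) is $\tau^2R(\Theta)$. In Theorem 2(a), take $h=\bar c(\bar c-d)\in[c^2/2,c^2)$, for which the factor is $\bar c/(\bar c-d)$. In Theorem 2(b), take $h=\bar c(\bar c+d)\in(\bar c^{\,2},2\bar c^{\,2}]$, for which the factor is $(\bar c+d)/\bar c$. Substituting $\tau^2=\sigma^2/(nh)$ gives the two bounds. ∎

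### A.4. Proof of Theorem 3

The argument is a form of the relation between information and estimation error of Guo, Shamai and Verdú (2005). Fix a finitely supported prior on $\Theta(k,b)$, and keep the notation of Section A.3. Let $J(G)$ be the conditional entropy of $\operatorname{sgn}\beta$ given $u$ in $\mathcal E(G)$.

**Part 1: An entropy identity.** For a sign pattern $g$ of positive prior mass, let $W_g$ be the sum of $\pi_iL_i$ over the $i$ with $\operatorname{sgn}\beta_i=g$. Put $\omega_g=W_g/W$, and let $m_g$ be the posterior mean given that pattern. Then $J(G)=E_0^GF(L)$ with
$$
F=W\log W-\sum_gW_g\log W_g.
$$
For positive semidefinite $G$ and $H$ with $\Delta=G-H$, differentiation gives
$$
\sum_{i,j}\partial_i\partial_jF\,L_iL_j\,\beta_i^\top\Delta\beta_j=W\Big(\Delta[m]-\sum_g\omega_g\Delta[m_g]\Big).
$$
Hence, by Lemma 2,
$$
J(H)-J(G)=\frac14\int_0^1E_\pi^{H+t\Delta}\sum_{g,g'}\omega_g\omega_{g'}\Delta[m_g-m_{g'}]\,dt.\tag{11}
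$$
The vector $m_g$ has sign pattern $g$, and its nonzero entries have magnitude at least $b$. Thus $m_g-m_{g'}$ is $2k$-sparse, and its squared norm is at least $b^2d_H(g,g')$.

**Part 2: From entropy to Hamming risk.** Now put $G=X^\top X/\sigma^2$, $H=nhI_p/\sigma^2$ and $\gamma=h/c^2$. Since $\gamma G\succeq_{2k}H$, identity (11) gives $J(\gamma G)\le J(H)$.

Let $r_\pi$ be the Bayes Hamming risk in $\mathcal E(G)$. For $0<t\le1$, the experiment $\mathcal E(tG)$ can be simulated from $\mathcal E(G)$ by rescaling and adding noise. So a posterior draw of the sign pattern in $\mathcal E(tG)$ has average Hamming risk at least $r_\pi$. Applying (11) to the pair $(G,\gamma G)$ gives
$$
J(H)\ge J(\gamma G)-J(G)\ge\frac{(c^2-h)nb^2}{4\sigma^2}\,r_\pi .
$$

On the other hand, for each value of $\tilde g$, the numbers $(x/2p)^{d_H(g,\tilde g)}(1+x/p)^{-p}$ sum to one over $g\in\{-1,0,1\}^p$. The data processing and Gibbs inequalities give
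$$
J(H)\le x+\log(2p/x)\,E^H_\pi d_H(\tilde g,\operatorname{sgn}\beta).
$$

Thus the claimed bound is attained on average for every finitely supported prior. Apply Lemma 3 to the set of randomized sign estimators, viewed as in Part 1 of Section A.1. This gives one estimator that attains the bound for all $\beta\in\Theta(k,b)$. ∎

## Appendix B. Proofs of lemmas

### B.1. Lemma 2 and its proof

The following is the interpolation formula of Kahane (1985), in our notation.

**Lemma 2.** *Let $G$ and $H$ be positive semidefinite, with $\Delta=G-H$ and $G_t=H+t\Delta$. Let $F$ be twice continuously differentiable on $(0,\infty)^N$. Suppose that $F$ and its derivatives up to order two are bounded by a polynomial in the arguments and their reciprocals. Let $L=(L_1,\dots,L_N)$ be the likelihood ratios at $\beta_1,\dots,\beta_N$ in the experiment indicated by the expectation. Then*
$$
E_0^GF(L)-E_0^HF(L)=\frac12\int_0^1E_0^{G_t}\sum_{i,j}\partial_i\partial_jF(L)\,L_iL_j\,\beta_i^\top\Delta\beta_j\,dt .
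$$

*Proof.* Let $u_1\sim N(0,G)$ and $u_0\sim N(0,H)$ be independent, and put $u_t=\sqrt t\,u_1+\sqrt{1-t}\,u_0$. Define $f(t,u)=F\{L^{G_t}_{\beta_1}(u),\dots,L^{G_t}_{\beta_N}(u)\}$.

This function and the derivatives below grow at most exponentially in $u$, uniformly in $t$. So $Ef(t,u_t)$ is continuous on $[0,1]$. For $0<t<1$, Gaussian integration by parts gives
$$
\frac{d}{dt}Ef(t,u_t)=E\Big\{\partial_tf+\tfrac12\operatorname{tr}(\Delta\nabla_u^2f)\Big\}.
$$
Here
$$
\partial_tf=-\tfrac12\sum_i\partial_iF\,L_i\Delta[\beta_i],\qquad
\nabla^2_uf=\sum_i\partial_iF\,L_i\beta_i\beta_i^\top+\sum_{i,j}\partial_i\partial_jF\,L_iL_j\beta_i\beta_j^\top .
$$
The terms with first derivatives of $F$ cancel. Integrating over $t$ gives the identity. ∎

### B.2. Proof of Lemma 1

Put $W_T=\sum_i\alpha_{T,i}L_i$. For $\eta>0$, define
$$
F=\eta^{-1}\log\sum_Te^{\eta W_T},\qquad
\omega_T=\frac{e^{\eta W_T}}{\sum_{T'}e^{\eta W_{T'}}},\qquad
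v_T=\sum_i\alpha_{T,i}L_i\beta_i .
$$
The function $F$ grows at most linearly and has bounded first and second derivatives. With $\Delta=G-H$,
$$
\begin{aligned}
\sum_{i,j}\partial_i\partial_jF\,L_iL_j\,\beta_i^\top\Delta\beta_j
&=\eta\Big(\sum_T\omega_T\Delta[v_T]-\Delta\Big[\sum_T\omega_Tv_T\Big]\Big)\\
&=\frac\eta2\sum_{T,T'}\omega_T\omega_{T'}\Delta[v_T-v_{T'}].
\end{aligned}
$$
The vector $v_T-v_{T'}$ is supported on $T\cup T'$, which has at most $2k$ elements. Every term is therefore nonnegative, and Lemma 2 gives $E_0^GF\ge E_0^HF$.

Finally, $0\le F-\max_TW_T\le\eta^{-1}\log|\mathcal T_k|$. Letting $\eta\to\infty$ completes the proof. ∎

### B.3. Lemma 3 and its proof

This is a standard form of the minimax theorem.

**Lemma 3.** *Let $\mathcal D$ be a closed convex subset of a Hilbert space, and let $f_i:\mathcal D\to(-\infty,\infty]$, $i\in I$, be convex and lower semicontinuous. Suppose that $\{f_i\le1\}$ is bounded for some $i$. Suppose also that, for every finitely supported probability vector $\pi$ on $I$, there is a $q\in\mathcal D$ with all $f_i(q)$ finite and $\sum_i\pi_if_i(q)\le0$. Then some $q\in\mathcal D$ satisfies $f_i(q)\le0$ for all $i\in I$.*

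*Proof.* For a finite set $I_0\subset I$, let $U$ be the set of $v\in\mathbb R^{I_0}$ such that some $q\in\mathcal D$ has $f_i(q)\le v_i$ for all $i\in I_0$. This set is nonempty and convex, and it is stable under increasing any coordinate.

Suppose that $0$ is outside the closure of $U$. Strict separation gives a vector $\pi$ with $\inf_{v\in U}\pi^\top v>0$. Stability forces $\pi\ge0$, and normalizing $\pi$ contradicts the hypothesis.

Hence the sets $\{f_i\le\epsilon\}$, for $i\in I$ and $0<\epsilon\le1$, have the finite intersection property. They are closed and convex, so they are weakly closed. One of them is bounded, so it is weakly compact. Their intersection is therefore nonempty. ∎

## References

Aishwarya, G. and Li, D. (2024) The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008) A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, **28**, 253–263.

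Blackwell, D. (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.*, **24**, 265–272.

Border, K. C. (1991) Implementation of reduced form auctions: a geometric approach. *Econometrica*, **59**, 1175–1187.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018) Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

Chatterjee, S. (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992) Maximum entropy and the nearly black object. *J. R. Statist. Soc.* B, **54**, 41–81.

Fan, J. and Lv, J. (2008) Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc.* B, **70**, 849–911.

Gao, M. and Aragam, B. (2025) Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

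Guo, Y., Zhu, Z. and Fan, J. (2020) Best subset selection is robust against design dependence. arXiv:2007.01478.

Hansen, O. H. and Torgersen, E. N. (1974) Comparison of linear normal experiments. *Ann. Statist.*, **2**, 367–373.

Ji, P. and Jin, J. (2012) UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.*, **40**, 73–103.

Jiang, W. and Zhang, C.-H. (2009) General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, **37**, 1647–1684.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014) Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.*, **15**, 2723–2772.

Kahane, J.-P. (1985) Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, **9**, 105–150.

Le Cam, L. (1964) Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, **35**, 1419–1455.

Ndaoud, M. (2020) Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

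Ndaoud, M. and Tsybakov, A. B. (2020) Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory*, **66**, 2517–2532.

Payaró, M. and Palomar, D. P. (2009) Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, **55**, 3613–3628.

Slepian, D. (1962) The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, **41**, 463–501.

Su, W. and Candès, E. (2016) SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, **44**, 1038–1068.

Wainwright, M. J. (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, **55**, 5728–5741.

Zheng, Z., Fan, Y. and Lv, J. (2014) High dimensional thresholded regression and shrinkage effect. *J. R. Statist. Soc.* B, **76**, 627–649. arXiv:1605.03306.
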